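\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cCo}{\mathcal{C}_{\mathrm{orth}}}
\newcommand{\inn}[1]{\langle #1\rangle}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of Superpolynomial Lower Bounds\\
for Learning One-Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Goel, Gollakota, Jin, Karmalkar and
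Klivans that learning a one-layer network of $m$ ReLUs or sigmoids under the
$n$-dimensional Gaussian takes $n^{\Omega(\log m)}$ statistical queries. We
keep their hard family, and treat both regression (inner-product queries) and
classification (arbitrary queries). The difficult step of the original proof
is to show that the hard networks are not too close to zero. It uses Hermite
expansions, a truncation argument for ReLU, and a theorem from complex analysis
for the sigmoid. We replace these by one calculation, common to the two
activations: up to sign, the average of a hard network over the unit cube is a
one-dimensional integral of an explicit nonnegative function.
\end{abstract}

\section{Introduction}

Can gradient descent efficiently learn a network with one hidden layer from
noiseless Gaussian examples? Goel, Gollakota, Jin, Karmalkar and Klivans
\cite{GGJKK} showed that it cannot, when gradients are known only to
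inverse-polynomial accuracy. Their hard networks are easy to describe and are
orthogonal by symmetry. Each network, however, is an alternating sum with a
great deal of cancellation, and most of the analysis in \cite{GGJKK} goes into
showing that enough of it survives. If it did not, the zero function would
already be a good hypothesis.

\paragraph{Our Results.}
We prove the main theorem of \cite{GGJKK} from Bessel's inequality and two
classical integrals. The setting is the statistical query (SQ) model of Kearns
\cite{Kearns}, in which a learner receives approximate expectations instead of
examples. An approximate gradient of a population loss is a list of such
expectations, and for square loss the only ones that involve the label are
inner products $\Ex[u(x)y]$. The theorem has a regression form and a
classification form.

\begin{theorem}[informal; {\cite[Theorem 1.1]{GGJKK}}]\label{thm:reg}
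There is a tolerance $\tau=n^{-\Theta(\log m)}$ at which $n^{\Omega(\log m)}$
inner-product queries are needed to learn linear combinations of $m$ ReLUs, or
of $m$ sigmoids, under $\mathcal N(0,I_n)$. This holds even when $L_2$ error
$\Omega(m^{-5})$ is allowed.
\end{theorem}

\begin{theorem}[informal; {\cite[Theorem 1.2]{GGJKK}}]\label{thm:class}
Let $\psi:\R\to[-1,1]$ be odd, and let the labels $y\in\{\pm1\}$ satisfy
$\Ex[y\mid x]=\psi(g(x))$ for an unknown network $g$ as above. For any fixed
$b,C>0$, reaching classification error $1/2-Cm^{-b}$ takes $n^{\Omega(\log m)}$
arbitrary statistical queries of tolerance $n^{-\Theta(\log m)}$. For
increasing $\psi$, this holds even for targets whose optimal classifier has
error $1/2-\Omega(m^{-5})$.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. The new proof also gives a
little more. For the sigmoid it covers $m=2^k$ for every odd $k$, where
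\cite[Remark A.11]{GGJKK} obtains an unspecified infinite set of $k$. It allows
randomized learners, and it applies without change to other input
distributions (Remark~\ref{rem:dist}).

\paragraph{Our techniques.}
The hard networks are copies, on different sets of $k$ coordinates, of
\begin{equation}\label{eq:g}
g(x)=\sum_{w\in\{\pm1\}^k}\chi(w)\,\phi\Big(\frac{w\cdot x}{\sqrt k}\Big),
\qquad \chi(w)=w_1\cdots w_k .
\end{equation}
When $\phi$ is a wave of the right parity, this sum collapses to a product
$\pm\prod_j 2\sin(sx_j)$. The product oscillates, but its average over the cube
$[0,1]^k$ is
\[
\Big(\frac{2(1-\cos s)}{s}\Big)^k .
\]
This is nonnegative for every $s>0$ and at least $(4/\pi)^k$ for
$s\in[\pi/2,\pi]$. Up to affine terms, ReLU and the sigmoid are superpositions
of waves with weights of a single sign. So the frequencies cannot cancel, and
$g$ has a large average over the cube. Since $|g|\le 4^k$ there, a
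$2^{-O(k)}$ fraction of the cube has $|g|$ bounded away from zero. The Gaussian
enters only through a lower bound on its density.

\paragraph{Related Work.}
The closest work is \cite{GGJKK}. We take from it the hard family, the proof of
orthogonality, and the plan of handling the output activation by bounding the
probability that $|g|$ exceeds a constant. Our contribution is the way this
probability is bounded. In \cite{GGJKK}, $\Ex[g^2]$ is first expanded in Hermite
and multinomial coefficients. The Hermite coefficients of ReLU are then taken
from \cite{GKK}, and those of the sigmoid are estimated by Boyd's theorem on
functions with complex poles \cite{Boyd}. Finally, ReLU is truncated and the
resulting error is controlled in norm and in probability. None of these steps
is needed here.

Earlier lower bounds for related problems appear in \cite{SVWX,Shamir,VW}.
Diakonikolas, Kane, Kontonis and Zarifis \cite{DKKZ} prove a quantitatively
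stronger bound, which we do not recover. They use a two-dimensional network
with vanishing low moments, a packing of random planes, and an estimate of the
correlation between planes. The norms of their networks are bounded in
\cite{GGK}, again by Hermite expansion and truncation.

Our SQ argument is standard. Counting the targets that correlate with a query
goes back to \cite{BFJKMR}, and we follow Sz\"or\'enyi \cite{Szorenyi}; see
\cite[Section 11.3]{Zhao} for a recent exposition in terms of Bessel's
inequality. The splitting of a query on binary labels is due to Bshouty and
Feldman \cite{BF} and was applied to probabilistic concepts in \cite{GGJKK}.
Writing $|r|$ as an integral of cosines, so that a sum over signs factors, is a
classical device, used for instance in Haagerup's work on the Khintchine
inequality \cite{Haagerup}. Zhu and Ren \cite{ZR} use a similar product of
sines in the opposite direction, to bound from above the correlation of a ReLU
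with a parity.

\section{Preliminaries}

Inputs $x$ are drawn from $\mathcal N(0,I_n)$, and all functions are Borel
measurable. We write $\inn{f,h}=\Ex[f(x)h(x)]$ and $\|f\|=\inn{f,f}^{1/2}$. For
$S\subseteq[n]$, the vector $x_S$ lists the coordinates of $x$ in $S$. The
coordinatewise product of $x$ and $z$ is $x\circ z$. The two activations are
$\relu(r)=\max(r,0)$ and $\sigma(r)=1/(1+e^{-r})$.

\paragraph{The SQ model.}
A learner adaptively submits functions $Q(x,y)$. An oracle of tolerance
$\tau>0$ may reply with any number within $\tau$ of $\Ex[Q(x,y)]$. For an
unknown target $f$ we consider two settings.
\begin{itemize}
\item \emph{Regression.} The label is $y=f(x)$. Queries must be inner-product
queries, $Q(x,y)=u(x)y$ with $\|u\|\le1$.
\item \emph{Classification.} Here $|f|\le1$, and $y\in\{\pm1\}$ has
$\Ex[y\mid x]=f(x)$; that is, $f$ is a probabilistic concept \cite{KS}. Any $Q$
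with $\|Q(\cdot,1)\|\le 1$ and $\|Q(\cdot,-1)\|\le1$ is allowed.
\end{itemize}
In the second setting, $Q(x,y)=v(x)+u(x)y$, where $v$ and $u$ are half the sum
and half the difference of $Q(\cdot,1)$ and $Q(\cdot,-1)$. Taking $v=0$ in the
first setting, we have in both
\begin{equation}\label{eq:split}
\Ex[Q(x,y)]=\Ex[v]+\inn{u,f},\qquad \|u\|\le1,
\end{equation}
where $u$ and $v$ are determined by $Q$.

\begin{definition}[Learning goals]
A hypothesis $h$ achieves \emph{$L_2$ error} $\epsilon$ if
$\|h-f\|\le\epsilon$. It achieves \emph{advantage} $\epsilon$ if $\|h\|\le1$
and $\inn{h,f}\ge\epsilon$. A learner, possibly randomized, achieves a goal on
a class if its output does so with probability at least $2/3$, for every target
in the class and every valid oracle.
\end{definition}

A classifier $h:\R^n\to\{\pm1\}$ has $\Prb[h(x)\ne y]=(1-\inn{h,f})/2$. Thus
classification error $1/2-\epsilon$ is the same as advantage $2\epsilon$.

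\section{The Orthogonal Family of Networks}

Throughout, $\phi$ is $\relu$ or $\sigma$, and $\psi:\R\to\R$ is odd. We call
$\psi$ \emph{increasing} if it is nondecreasing and positive on $(0,\infty)$.
Examples are the identity, $\tanh$ and $\sgn$.

\begin{definition}[The family of \cite{GGJKK}]
For $1\le k\le n$, let $g:\R^k\to\R$ be given by \eqref{eq:g}, and put
\[
f_S(x)=\psi(g(x_S)),\qquad
\cCo(n,k)=\{f_S : S\subseteq[n],\ |S|=k\}.
\]
Each $f_S$ has $2^k$ hidden units. They all have the same norm $\nu$, which does
not depend on $n$ and which we assume is finite. We call $k$ \emph{admissible}
if $\phi=\relu$ and $k$ is even, or if $\phi=\sigma$ and $k$ is odd.
\end{definition}

\begin{theorem}[\cite{GGJKK}]\label{thm:orth}
If $S\ne T$, then $\inn{f_S,f_T}=0$.
\end{theorem}
\begin{proof}
Negating $w_j$ in \eqref{eq:g} shows that $g$ is odd in each coordinate, and
hence so is $\psi\circ g$. Choose $j\in S\setminus T$. Negating $x_j$ preserves
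the Gaussian and changes the sign of $f_Sf_T$.
\end{proof}

The next statement is the one for which we have a new proof. It is given in
Appendix~\ref{sec:norm}.

\begin{theorem}\label{thm:norm}
There is an absolute constant $a\in(0,1)$ such that
$\Prb[|g(x_S)|\ge a]\ge a\,20^{-k}$ for every admissible $k$. Consequently, if
$\psi$ is increasing, then
\[
\nu\ \ge\ \Ex|f_S|\ \ge\ a\,\psi(a)\,20^{-k}.
\]
\end{theorem}

The main theorem, our version of \cite[Theorem 3.9]{GGJKK}, also uses an upper
bound $\nu\le B^k$. This is automatic when $k$ is fixed, and in classification
it holds with $B=1$. It holds for all $k$, with $B$ depending only on $\psi$,
whenever $|\psi(r)|\le C(1+|r|^p)$ for some $C$ and $p\ge1$, and in particular
for the identity. Indeed, each $w\cdot x_S/\sqrt k$ is distributed as a standard
normal $Z$, so Minkowski's inequality gives
$\nu\le C\big(1+2^{kp}\,\Ex[|\phi(Z)|^{2p}]^{1/2}\big)$.

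\begin{theorem}\label{thm:main}
Fix an odd $\psi$ and constants $\delta\in(0,1)$ and $B\ge1$, and let $n$ be
large enough in terms of these. Suppose that $k\le n^{1-\delta}$ and
$\nu\le B^k$, and put $\tau=n^{-\delta k/4}$. In either setting, a learner with
tolerance $\tau$ needs at least $n^{\delta k/4}$ queries to achieve any of the
following on $\cCo(n,k)$:
\begin{enumerate}
\item[(a)] advantage $\tau$, or $\|h-f_S\|^2\le\nu^2-\tau^2$;
\item[(b)] advantage $\epsilon$ or $L_2$ error $\epsilon$, where
$\epsilon=\frac12a\psi(a)20^{-k}$, provided that $k$ is admissible and $\psi$
is increasing.
\end{enumerate}
In case (b), the classifier $\sgn(f_S)$ has advantage at least $2\epsilon$. In
particular, $k=\Theta(\log n)$ gives networks of polynomial size,
$\epsilon=1/\mathrm{poly}(n)$, and a lower bound of $n^{\Omega(\log n)}$
queries.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:orth}, we have $N=\binom nk\ge(n/k)^k\ge n^{\delta k}$
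orthogonal targets. Theorem~\ref{thm:sq} below shows that a learner achieving
(a) with $q$ queries has
\[
q+1\ \ge\ \frac{2N\tau^2}{3\nu^2}\ \ge\ \frac{2\,n^{\delta k/2}}{3B^{2k}}
\ \ge\ 2n^{\delta k/4},
\]
once $n^{\delta/4}\ge3B^2$. This proves (a). In case (b),
Theorem~\ref{thm:norm} gives
$\nu\ge\Ex|f_S|=\inn{\sgn(f_S),f_S}\ge2\epsilon$. For large $n$ we have
$\tau\le\epsilon$, uniformly in $k$, and then $\epsilon^2\le\nu^2-\tau^2$. So
each goal in (b) implies a goal in (a).
\end{proof}

To deduce Theorems~\ref{thm:reg} and~\ref{thm:class}, let
$2\le\log_2m\le n^{1-\delta}$. Take the largest admissible $k$ with $2^k\le m$,
and give the unused units weight zero. Then $k\ge\frac13\log_2m$ and
$20^{-k}\ge m^{-5}$. Moreover $\tau\le m^{-(\delta/12)\log_2n}$, which is less
than $Cm^{-b}$ for large $n$.

\begin{remark}[On the hypotheses]
Theorem~\ref{thm:main} spells out three conditions that are implicit in
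\cite{GGJKK}. The bound on $k$ is what makes $\binom nk=n^{\Theta(k)}$.

Admissibility excludes only degenerate cases. Replacing $w$ by $-w$ shows that
only the even part of $\phi$ contributes to $g$ for even $k$, and only the odd
part for odd $k$. The even part of $\sigma$ is constant, and the odd part of
$\relu$ is linear. So $g=0$ for inadmissible $k$, except for $\relu$ with
$k=1$. There $g(x)=x$, and the conclusion of Theorem~\ref{thm:norm}, and hence
of (b), is immediate.

An upper bound on $\nu$ is used in the proof of \cite[Corollary 3.7]{GGJKK},
and some such bound is necessary. For $\psi=\sinh$ and admissible
$k\approx\log_2n$, inequality \eqref{eq:tail} with $\theta=A_k/2$ gives
$\nu\ge\exp(n^{\Omega(1)})$. The normalized sum of the $f_S$ with $j\in S$ has
inner product at least $\nu/\sqrt N$ with $f_T$ if $j\in T$, and zero
otherwise. Thus $n$ queries of tolerance $1$ identify $T$.
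\end{remark}

\section{SQ Lower Bounds}

One argument covers both settings and both goals. The final hypothesis is
simply counted as one more query.

\begin{theorem}[after \cite{Szorenyi}]\label{thm:sq}
Let the target $f$ be chosen uniformly from $N$ pairwise orthogonal functions
of norm $\nu$. In either setting there is an oracle of tolerance $\tau$ with
the following property. For any learner making at most $q$ queries, the
probability that its output $h$ has advantage $\tau$ or satisfies
$\|h-f\|^2\le\nu^2-\tau^2$ is at most $(q+1)\nu^2/(N\tau^2)$.
\end{theorem}
\begin{proof}
Say that $u$ \emph{detects} $f$ if $|\inn{u,f}|\ge\tau\|u\|>0$. Bessel's
inequality gives $\sum_f\inn{u,f}^2\le\nu^2\|u\|^2$, so any one function
detects at most $\nu^2/\tau^2$ targets. A successful hypothesis detects the
target. This is clear for advantage, while $\|h-f\|^2\le\nu^2-\tau^2$
rearranges to $2\inn{h,f}\ge\|h\|^2+\tau^2$, which is positive and at least
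$2\tau\|h\|$.

In the notation of \eqref{eq:split}, the oracle replies $\Ex[v]$ if $u$ does
not detect $f$, and gives the exact answer otherwise. These replies are valid
because $\|u\|\le1$. Fix the learner's random bits, and simulate it for up to
$q$ queries, always replying $\Ex[v]$. This produces at most $q$ functions $u$
and at most one hypothesis, none of which depends on $f$. Together they detect
at most $(q+1)\nu^2/\tau^2$ targets. For any other target, the real run agrees
with the simulation, by induction on the queries, and so the learner fails.
Now average over the random bits.
\end{proof}

\appendix
\section{Bounding the norms by averaging over a cube}\label{sec:norm}

We start from two classical formulas, valid for all real $r$:
\begin{equation}\label{eq:waves}
\relu(r)=\frac r2+\int_0^\infty\frac{1-\cos tr}{\pi t^2}\,dt,
\qquad
\sigma(r)=\frac12+\int_0^\infty\frac{\sin tr}{\sinh\pi t}\,dt .
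\end{equation}
The first is a rescaling of $\int_0^\infty(1-\cos t)\,t^{-2}\,dt=\pi/2$. The
second is the sine transform of $1/\sinh$.\footnote{To check it, expand
$1/\sinh\pi t=2\sum_{j}e^{-j\pi t}$ over odd $j\ge1$ and integrate term by term,
using dominated convergence. The result is $\sum_j 2r/(r^2+j^2\pi^2)$. This is
the logarithmic derivative of Euler's product
$\cosh(r/2)=\prod_j(1+r^2/(j^2\pi^2))$, so it equals
$\frac12\tanh(r/2)=\sigma(r)-\frac12$.}
Let $\rho(t)=1/(\pi t^2)$ for $\relu$ and $\rho(t)=1/\sinh\pi t$ for $\sigma$.
Since $e^{\pi t}$ exceeds both $\sinh\pi t$ and $(\pi t)^2/2\ge\pi t^2$, we have
$\rho(t)\ge e^{-\pi t}$ in both cases.

\subsection{ReLU and sigmoid activations}

\begin{lemma}\label{lem:cube}
For every admissible $k$,
\[
\int_{[0,1]^k}|g(x)|\,dx\ \ge\ A_k:=(4/\pi)^k\,e^{-\pi^2\sqrt k}.
\]
\end{lemma}
\begin{proof}
Substitute \eqref{eq:waves} into \eqref{eq:g}. The constant $1/2$, and the $1$
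in $1-\cos tr$, drop out because $\sum_w\chi(w)=0$. The term $r/2$ drops out
because $\sum_w\chi(w)w=0$ for $k\ge2$. To sum the remaining terms, use
\[
\sum_w\chi(w)\,e^{is\,w\cdot x}
=\prod_{j=1}^k\big(e^{isx_j}-e^{-isx_j}\big)
=i^k\prod_{j=1}^k2\sin(sx_j)
\]
with $s=t/\sqrt k$. Take real parts for $\relu$, where $k$ is even, and
imaginary parts for $\sigma$, where $k$ is odd. This gives
\begin{equation}\label{eq:product}
g(x)=\pm\int_0^\infty\rho(t)\prod_{j=1}^k2\sin\Big(\frac{tx_j}{\sqrt k}\Big)\,dt,
\end{equation}
with a sign that depends only on $k$. On the cube, the integrand is bounded in
absolute value by the integrable function $2^k\min(1,t)^k\rho(t)$. By Fubini's
theorem,
\[
\int_{[0,1]^k}g(x)\,dx=\pm\int_0^\infty\rho(t)\,\lambda\big(t/\sqrt k\big)^k\,dt,
\qquad
\lambda(s)=\int_0^12\sin(sr)\,dr=\frac{2(1-\cos s)}{s}.
\]
Since $\lambda\ge0$, we may discard all $t$ outside
$[\frac\pi2\sqrt k,\pi\sqrt k]$. This interval has length more than $1$, and
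$\rho\ge e^{-\pi^2\sqrt k}$ on it. Finally, $\lambda\ge4/\pi$ on $[\pi/2,\pi]$,
because $1-\cos s$ is concave there and equals $2s/\pi$ at both endpoints.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Let $0<\theta\le A_k/2$ and $E=\{x\in[0,1]^k:|g(x)|\ge\theta\}$. Since
$|\phi(r)|\le\max(1,|r|)$, we have $|g|\le2^k\sqrt k\le4^k$ on the cube.
Lemma~\ref{lem:cube} then gives $2\theta\le\theta+4^k\vol(E)$, so
$\vol(E)\ge\theta\,4^{-k}$. The Gaussian density on the cube is at least
$(2\pi e)^{-k/2}\ge5^{-k}$. Hence
\begin{equation}\label{eq:tail}
\Prb\big[|g(x_S)|\ge\theta\big]\ \ge\ \theta\,20^{-k}.
\end{equation}
The numbers $A_k$ are positive, and they tend to infinity because $4>\pi$. So
$a=\frac12\min_{k\ge1}A_k$ is positive, and $a<A_1<1$. Take $\theta=a$. If
$\psi$ is odd and increasing, then $|f_S|\ge\psi(a)$ on the event in
\eqref{eq:tail}, which gives the second claim.
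\end{proof}

\subsection{Other distributions and output activations}

The proof of the main theorem is now complete. The following remarks record
what else the same calculation gives.

\begin{remark}[Other distributions]\label{rem:dist}
Suppose that the coordinates of $x$ are i.i.d.\ and symmetric, with density at
least $\kappa>0$ on $[-1,1]$. Examples are the uniform distribution on
$[-1,1]^n$ and the product Laplace distribution. Theorems~\ref{thm:orth},
\ref{thm:norm} and~\ref{thm:main} hold with the same proofs, with $20^{-k}$
replaced by $(\kappa/4)^k$.
\end{remark}

\begin{remark}[The norm of $g$]
The intermediate estimates of \cite[Lemmas A.3 and A.12]{GGJKK} also follow
from \eqref{eq:product}, now for every admissible $k$. For a standard normal
$Z$ we have $\Ex[Z\sin sZ]=se^{-s^2/2}$. Keeping only
$t\in[\sqrt k,\sqrt k+1]$ in the integral below gives
\[
\|g\|\ \ge\ |\inn{g,x_1\cdots x_k}|
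=\int_0^\infty\rho(t)\Big(\frac{2t}{\sqrt k}\Big)^ke^{-t^2/2}\,dt
\ \ge\ (4/e)^{k/2}e^{-O(\sqrt k)}.
\]
\end{remark}

\begin{remark}[Nonmonotone outputs]
Let $\psi:\R\to[-1,1]$ be any odd function that is not almost everywhere zero.
Fix $\theta$ with $I=\int_0^\theta|\psi|>0$, and take $k$ admissible and so
large that $A_k\ge2\theta$. As a function of $x_1$, the network $g$ is
$2^k$-Lipschitz and vanishes at $0$. Consider a segment that crosses the cube
in the $x_1$ direction and meets $E$. Along it, $|g|$ takes every value in
$[0,\theta]$, so a change of variables gives
$\int_0^1|\psi(g)|\,dx_1\ge2^{-k}I$. The union of these segments has volume at
least $\vol(E)$, and therefore $\Ex|f_S|\ge\theta I\,40^{-k}$. Thus the optimal
classifier in Theorem~\ref{thm:class} has inverse-polynomial advantage for
every such $\psi$.
\end{remark}

\end{document}
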